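# The Price of an Unknown Evader Speed in the Homicidal Chauffeur Game with Small Capture Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahapatra, Jha, Dorothy and Bopardikar showed numerically that an evader who hides its top speed can delay a homicidal chauffeur who trusts the speeds seen so far. We determine, for small capture radius, how large this delay can be and how much of it any pursuer can avoid. Let the pursuer's speed and turning radius be 1, and let the capture radius be $l$. The evader's top speed lies in a known compact set of at least two speeds, all satisfying Isaacs' capture condition. Up to an error $O(l^{1/4})$, we solve the game at every initial position. With two speeds, the trusting pursuer loses $2\pi$ time units in the worst case, and its capture time can triple. For every speed set, the best deterministic pursuer loses $\pi$ in the worst case and the best randomized pursuer loses $\pi/2$. Neither needs to estimate the speed. For every $l\in(0,1)$ and every interval of speeds starting at zero, we also prove lower bounds of $\pi/2$ and $\pi/4$ on these two losses.

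**Index Terms:** Pursuit-evasion games, deception, minimax regret.

## I. Introduction

In the Homicidal Chauffeur game (HCG), a car with bounded turning rate tries to come within a distance $l$ of a slower, agile evader. The full information solution is classical [2]–[4] and depends on the evader's top speed. Mahapatra et al. [1] made that speed private and let the pursuer play optimally for the largest speed observed. They gave a region without advantageous deception and a numerical example in which deception raises the capture time from 17 to 20. They left open both a continuum of speeds and a precise description of where deception pays. We ask how far their example can be pushed, and whether a better pursuer could avoid the delay.

The closest other work is by Shishika et al. [5]. In a turret defense game, they show that attackers who move slowly can force a guess between an aggressive plan and a conservative one. Our lower bound uses their idea of a dilemma. Wu et al. [6] obtain dilemmas for ranges of speeds in a reach-avoid game, and Milzman and Maity [7] study when to reveal a private type in linear-quadratic games. Patra et al. [8] give a Dubins pursuit law that needs no speed estimate, but it requires $l>1$ and does not aim at time optimality. We know of no earlier tight bound on the cost of an unknown speed in the HCG.

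We make three contributions, each for small $l$, for speeds satisfying Isaacs' capture condition, and up to an error $O(l^{1/4})$. First, we show that a hidden speed costs the pursuer nothing outside the region between the barriers of the slowest and fastest speeds. Second, inside that region we reduce the game, over all closed-loop randomized pursuers, to an explicit $2\times2$ matrix. Third, we deduce the following worst-case losses relative to an informed pursuer.

| Pursuer | Added time | Factor |
|---|---|---|
| Pursuer of [1], two speeds | $2\pi$ | $3$ (between the barriers) |
| Best deterministic | $\pi$ | $\approx1.92$ |
| Best randomized | $\pi/2$ | $\approx1.47$ |

In the last column, informed capture times below 1 are rounded up to 1. We do not compute the constants in the error term, so the table makes no claim at the value $l=0.5$ used in [1]. Proposition 1 gives a lower bound that does apply there, for intervals of speeds starting at zero.

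## II. Preliminaries: The Game and Its Coordinates

### A. Problem Formulation

The pursuer $P$ has unit speed and turning rate $|u|\le1$, where $u=1$ is a right turn. As in the variable-speed game of [1, Sec. III-B], the evader $E$ may use any velocity $v$ with $|v|\le\mu$. In the frame with $P$ at the origin heading along the $y$-axis, the position $z=(x,y)$ of $E$ satisfies
$$\dot x=-uy+v_x,\qquad \dot y=ux-1+v_y .$$
The capture time $T$ is the first time at which $|z|\le l$. The initial position $z_0$ has $|z_0|>l$, and by symmetry we take $x_0\ge0$.

A *deterministic strategy* maps evader paths in the fixed plane to controls, so that paths agreeing up to a time produce controls agreeing up to that time. A *randomized strategy* is a random choice of a deterministic one. Let $J(\sigma,\mu)$ be the supremum of the expected capture time under $\sigma$, over paths from $z_0$ of speed at most $\mu$. The full information value $V_\mu(z_0)$ is the infimum of $J(\sigma,\mu)$ over deterministic $\sigma$. Our lower bounds use evader paths fixed in advance. Our upper bounds hold even if $E$ sees the pursuer's random choice.

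Isaacs' capture condition [2] compares $l$ with the increasing function
$$l_c(\mu)=\sqrt{1-\mu^2}+\mu\arcsin\mu-1 .$$

**Assumption 1.** The radius $l$ is below a sufficiently small absolute constant. All speeds lie in $[0,\eta]$, where $l_c(\eta)=l$.

This assumption holds everywhere except in Proposition 1. Since $\eta\sim\sqrt{2l}$, we have $l<\eta$. Put
$$\delta=15\eta,\qquad \varepsilon=\sqrt\delta=O(l^{1/4}).$$
All constants in $O(\cdot)$ are absolute.

### B. Coordinates About the Turning Center

Let $C=(1,0)$, and let $\Delta$ be the open unit disc about $C$. Write $z=C+r(-\cos\theta,\sin\theta)$, and let $q(\theta)$ be the point with $r=1$. With $w=1-u\in[0,2]$,
$$\dot r=-w\sin\theta+v_r,\qquad \dot\theta=-1+w\Big(1-\frac{\cos\theta}{r}\Big)+\frac{v_\theta}{r}. \tag{1}$$
A point $Q\notin\Delta$ satisfies $|Q|^2\ge2Q_x$. Expanding $|z-Q|^2$ therefore gives
$$|z-Q|\ge|z|\quad\text{if } Q\notin\Delta,\quad 0\le x\le1,\quad yQ_y\le0. \tag{2}$$

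Let $D(z)$ be the least time in which $P$ can reach the fixed point $z$, with free final heading. We use the known synthesis [9], [10]. For $x\ge0$, the shortest path is a right turn followed by a segment if $z\notin\Delta$. It is a left turn followed by a right turn longer than $\pi$ if $z\in\Delta$. Denote these lengths by $d$ and $F$.

Outside $\Delta$, write $z=q(\beta)+s(\sin\beta,\cos\beta)$ with $\beta\in[0,2\pi)$ and $s=\sqrt{r^2-1}$. Then $d=\beta+s$ and $\nabla d=(\sin\beta,\cos\beta)$. Also $d\ge\theta$ for $\theta\in[0,2\pi)$, with equality on the circle.

Inside $\Delta$, put $\rho=|z+C|$. The law of cosines gives $F=a+\psi$, where
$$a=\arctan\frac{y}{1+x}+\arccos\frac{\rho^2+3}{4\rho},\qquad \psi=2\pi-\arccos\frac{5-\rho^2}{4}.$$
A left turn of duration $a\in[0,\pi/3]$ brings the point to the relative position $q(\psi)$. These formulas extend to $\overline\Delta$, where $F$ is $\tfrac12$-Hölder and $\pi\le F<8$. On $\Delta$ we have $F>\pi$. On the circle,
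$$F(q(\theta))=\begin{cases}\theta+g(\theta),&0\le\theta\le\pi,\\ \theta,&\pi\le\theta\le2\pi,\end{cases}\qquad g(\theta)=2\pi-2\theta+2\arctan\frac{\sin\theta}{2-\cos\theta}. \tag{3}$$
Thus $D$ jumps by $g(\theta)$ across the front half of the circle and is continuous across the rear half. Since
$$g'(\theta)=-\frac{12(1-\cos\theta)}{5-4\cos\theta},$$
the function $g$ is Lipschitz and decreases from $2\pi$ to $0$. We set $g=2\pi$ for negative arguments.

For $|r-1|<\frac12$ and $-1<\theta<4$, define
$$\tau_\mu=\theta+\arcsin\mu-\arcsin\frac\mu r,\qquad b_\mu=\sqrt{1-\mu^2}-\sqrt{r^2-\mu^2}+\mu\tau_\mu-l .$$
The curve $b_\mu=0$ is the involute that carries Isaacs' barrier.

**Definition 1 (Layer).** The *layer* is $\mathcal N=\{x\ge0,\ y>0,\ |z|>l,\ |r-1|\le\delta\}$.

**Definition 2 (Exposed speed).** A speed $\mu$ is *exposed* at $z$ if $x\ge0$, $y>0$, $|z|>l$, $\tau_\mu(z)>0$ and $b_\mu(z)\le0$.

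**Definition 3 (Pure pursuit).** Let $h$ be the heading of $P$ and $\lambda$ the direction from $P$ to $E$. Both are measured clockwise and continuously in time, with $\lambda-h\in[0,2\pi)$ initially. *Pure pursuit* is the law $\dot h\in\operatorname{Sign}(\lambda-h)$, where $\operatorname{Sign}(0)=[-1,1]$.

This inclusion has a Filippov solution for each evader path. For two solutions, $|h_1-h_2|$ cannot increase while it exceeds $|\lambda_1-\lambda_2|$. Before capture, the latter is at most a multiple of $\int_0^t|h_1-h_2|$. Gronwall's inequality gives uniqueness, so pure pursuit is a strategy.

**Definition 4 (Swerve).** Let $\tilde z$ be the point of $\overline\Delta$ nearest to $z_0$. The *swerve* turns left for time $a(\tilde z)$, goes straight for time $4\varepsilon$, and then starts pure pursuit.

## III. Geometric Analysis of the HCG for Small Capture Radius

We first compute the benchmark against which an uninformed pursuer will be measured.

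**Theorem 1.** *If $z_0\notin\mathcal N$, then $V_\mu(z_0)=D(z_0)/(1-\mu)+O(\varepsilon)$. If $z_0\in\mathcal N$, then*
$$V_\mu(z_0)=\begin{cases}\theta_0+O(\varepsilon)&\text{if }\mu\text{ is exposed at }z_0,\\ \theta_0+g(\theta_0)+O(\varepsilon)&\text{otherwise.}\end{cases}$$

The proof uses five lemmas, which also serve in Section IV.

### A. Dependence of the Barrier on the Speed

The identity $\partial_\mu b_\mu=\tau_\mu$ below quantifies the separation of barriers in [1, Thm. 2].

**Lemma 1.** *On the domain of $b_\mu$, the following hold.*

*(a) $|\nabla b_\mu|=1$ and $\partial_\mu b_\mu=\tau_\mu=\theta+O(\eta)$. When $u=1$, we have $\dot b_\mu=-\mu+v\cdot\nabla b_\mu$.*

*(b) $b_\mu\le0$ on the disc $|z|\le l$ and on the positive $y$-axis.*

*(c) Let $x\ge0$. If $\tau_\mu=0$, then $b_\mu=|z|-l$. If $\tau_\mu>0$, then $\theta>0$.*

*(d) Let $x\ge0$, $y>0$ and $|z|>l$. Then $\mu$ is exposed if and only if $b_{\mu'}\le0$ for all $\mu'\in[0,\mu]$.*

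*Proof of Lemma 1.* Differentiation gives $\partial_rb_\mu=-\sqrt{r^2-\mu^2}/r$, $\partial_\theta b_\mu=\mu$ and $\partial_\mu b_\mu=\tau_\mu$. With (1), this proves (a).

The first part of (b) follows from $b_\mu(0)=-l$ and $|\nabla b_\mu|=1$. On the positive axis,
$$\partial_yb_\mu=\big(\mu-y\sqrt{1+y^2-\mu^2}\big)/r^2 .$$
So $b_\mu$ is at most its value at $y=\mu$, which is $l_c(\mu)-l\le0$.

For (c), put $\kappa=\sqrt{1-\mu^2}$. Then
$$\kappa y-\mu x=r\sin(\theta+\arcsin\mu)-\mu,\qquad \kappa x+\mu y=\kappa-r\cos(\theta+\arcsin\mu).$$
If $\tau_\mu=0$, these give $z=(b_\mu+l)(\kappa,\mu)$. If $\tau_\mu>0$ and $\theta\le0$, the first gives $\kappa y>\mu x\ge0$, contradicting $y=r\sin\theta\le0$.

For (d), note that $\tau_0=\theta>0$ and that $\partial_\mu\tau_\mu$ has the sign of $r-1$. If $\mu$ is exposed, then $\tau_{\mu'}>0$ on $[0,\mu]$, so $b_{\mu'}\le b_\mu\le0$. Conversely, if all these $b_{\mu'}$ are nonpositive, (c) prevents $\tau_{\mu'}$ from vanishing. ∎

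### B. Upper Bounds on the Capture Time

**Lemma 2.** *Against speed at most $\mu$, pure pursuit satisfies:*

*(a) $T\le y_0/(1-\mu)+2\eta$ if $x_0=0$ and $y_0>0$;*

*(b) $T\le d(z_0)/(1-\mu)+2\eta$ if $r_0\ge1+\delta$, for either sign of $x_0$;*

*(c) $T\le\theta_0+O(\varepsilon)$ if $|r_0-1|\le2\delta$ and $\mu$ is exposed at $z_0$.*

*Proof of Lemma 2.* (a) While the range is at least $\eta$, the line of sight turns at rate at most 1. Hence $h=\lambda$, and the range falls at rate at least $1-\mu$.

It remains to capture from $(0,y)$, with $l<y\le\eta$, within time $2\eta$. Suppose this fails. Then $|z|\le5\eta$ during that time. Follow $\bar z=(|x|,y)$, at which $\mu$ is initially exposed by Lemma 1(b),(d).

As long as $\tau_\mu(\bar z)>0$, we have $y>0$, so $u=\operatorname{sign}x$ off the axis. Thus $b_\mu(\bar z)$ is nonincreasing off the axis and nonpositive on it, and it stays nonpositive. By Lemma 1(c), $\tau_\mu(\bar z)$ cannot reach zero without capture. Hence $y>0$ throughout. This contradicts $\dot y\le5\eta-1+\eta<-\frac12$.

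(b) Until $\beta=0$ we have $u=1$, and
$$\dot d=-1+v\cdot(\sin\beta,\cos\beta),\qquad \dot\beta=-1+v\cdot(\cos\beta,-\sin\beta)/s .$$
For $t\le4\pi$, (1) gives $r\ge1+2\eta$, so $s\ge2\eta$ and $\dot\beta\le-\frac12$. Therefore $\beta=0$ at some time $t\le4\pi$. At that time $x=0$ and $y=d\le d(z_0)-(1-\mu)t$. Apply (a).

(c) While $x>0$, we have $u=1$ and $b_\mu$ is nonincreasing. By Lemma 1(c), $\mu$ stays exposed until capture or until $x=0$. Since $\dot\theta=-1+O(\eta)$, one of these occurs by time $\theta_0+O(\eta)$. In the second case $0<y=\sqrt{r^2-1}=O(\varepsilon)$, and (a) applies. ∎

**Lemma 3.** *If $r_0\le1+2\delta$, for either sign of $x_0$, the swerve satisfies $T\le F(\tilde z)+O(\varepsilon)$ against every speed up to $\eta$.*

*Proof of Lemma 3.* After the first two stages, the fixed point $\tilde z$ has relative position $\zeta=q(\psi)-(0,4\varepsilon)$. Since $\psi\in[\pi,2\pi]$, we have $|\zeta-C|^2\ge1+16\delta$. The evader is within $2\delta+\eta(\pi/3+4\varepsilon)\le3\delta$ of $\zeta$.

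The disc of radius $3\delta$ about $\zeta$ lies in $\{y<0,\ r\ge1+\delta\}$. Integrating $|\nabla d|=1$ from $q(\psi)$ to $\zeta$, and then to $E$, gives $d\le\psi+4\varepsilon+3\delta$. Lemma 2(b) now gives $T\le a+\psi+O(\varepsilon)$. ∎

### C. Lower Bounds on the Capture Time

It is known that the possible arrival times of a Dubins car at a point can have a gap [11]. We need a version that tolerates small displacements and records when $P$ abandons its turn.

**Lemma 4.** *Let $z_0\in\mathcal N$, and let $E$ have speed at most $\eta$.*

*(a) Every control has $T\ge\theta_0-O(\varepsilon)$.*

*(b) If $\theta_0\le\pi-6\varepsilon$, each control has a time $t_d\ge0$, independent of the evader's path, such that*
$$T<\pi\ \Rightarrow\ t_d\ge\theta_0-O(\varepsilon),\qquad T\ge\pi\ \Rightarrow\ T\ge\theta_0+g(\theta_0-t_d)-O(\varepsilon).$$
*Controls that agree on $[0,t]$ have the same value of $\min\{t_d,t\}$.*

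*Proof of Lemma 4.* The bounds are trivial if $T>4\pi$. Otherwise $P$ is within $4\pi\eta+l\le\delta$ of the fixed point $z_0$ at time $T$.

For (a), we may assume $\theta_0\ge3\varepsilon$. Every point within $\delta$ of $z_0$ then has $x>0$. At such a point $D>\pi$ inside $\Delta$, and $D\ge\theta_0-O(\delta)$ outside.

For (b), let $\zeta(t)$ be the relative position of the fixed point $z_0$. Its coordinates $(r,\theta)$ obey (1) with $v=0$. Let $t_d$ be the first time at which $r=1-2\delta$ or $\theta=0$.

Before $t_d$, and as long as $\theta\le\pi-2\varepsilon$, the radius is nonincreasing and $\int w\sin\theta\,dt\le3\delta$. Also $1-\cos\theta=\sin\theta\tan(\theta/2)\le\varepsilon^{-1}\sin\theta$. Hence
$$\theta(t)=\theta_0-t+I(t)+O(\delta t),\qquad I(t)=\int_0^tw(1-\cos\theta)\,dt'\in[0,3\varepsilon].$$
In particular $\theta\le\pi-3\varepsilon$, so the estimate holds up to $t_d$. It follows that $t_d\le\pi-2\varepsilon$ and $\theta(t_d)=\theta_0-t_d+O(\varepsilon)$.

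Suppose $r(t_d)=1-2\delta$. If $T\ge t_d$, then in the frame at time $t_d$ the pursuer's final position lies in $\Delta$, within $3\delta$ of $q(\theta(t_d))$. By (3),
$$T-t_d\ge\max\{\pi,\ \theta(t_d)+g(\theta(t_d))-O(\varepsilon)\}.$$
This proves the second implication. It also shows that $T<\pi$ forces $T<t_d$, so the first follows from (a).

Suppose instead that $\theta(t_d)=0$. Then $t_d=\theta_0+O(\varepsilon)$, which gives the first implication. Moreover $|\zeta(t_d)|\le2\delta$, so $\zeta(t_d+\varepsilon)=(0,-\varepsilon)+O(\delta)$.

If $T\ge\pi$, then at time $t_d+\varepsilon$ the pursuer has still to reach a point $(0,-\varepsilon)+O(\delta)$. Reflect this point so that $x\ge0$. It has $\rho=1+O(\delta)$ and polar angle $2\pi-O(\varepsilon)$, so either formula for $D$ gives $D\ge2\pi-O(\varepsilon)$. Thus $T\ge\theta_0+2\pi-O(\varepsilon)$, which suffices because $g\le2\pi$. ∎

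Let $z^\circ(t)$ be the evader's position relative to a fictitious pursuer that always uses $u=1$. It obeys (1) with $w=0$ and does not depend on the actual control.

**Lemma 5.** *Let $z_0\in\mathcal N$ and $\theta_0\le\pi-6\varepsilon$. Suppose that, for some $\mu\le\eta$, the evader keeps $b_\mu(z^\circ)>0$ on $[0,t_1]$, where $t_1$ is the first time with $y^\circ=0$, and then stands still. Then $T>\pi$ for every control.*

*Proof of Lemma 5.* By (1), $\theta^\circ=\theta_0-t+O(\eta t)$, so $t_1=\theta_0+O(\eta)$ and $\theta^\circ(t_1)=0$. Lemma 1(b) gives $|z^\circ|>l$ and $x^\circ>0$ on $[0,t_1]$.

Let $Q$ be the actual pursuer's position in the fictitious frame. This frame rotates about $C$, so it preserves $\Delta$. Up to time $\pi$ we have $Q\notin\Delta$, because $D>\pi$ on $\Delta$. In the fixed plane, the pursuer's polar angle therefore changes at rate at most 1. Hence the angle $\theta_Q$ of $Q$, tracked continuously, lies in $[-2t,0]$.

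Suppose capture occurs at $t\le t_1$. Then $\theta^\circ-\theta_Q$ is $O(l)$ modulo $2\pi$, and it lies in $[0,2\theta_0+O(\eta)]\subset[0,2\pi-\varepsilon]$. So both angles are $O(l)$, which gives $x^\circ<1$ and $Q_y\le0\le y^\circ$. By (2), $|z^\circ-Q|\ge|z^\circ|>l$, a contradiction.

At time $t_1$ we have $r^\circ=1-x^\circ<1-l$. From then on, every point within $l$ of $E$ lies in $\Delta$. ∎

*Proof of Theorem 1.* First let $z_0\in\mathcal N$. If $\mu$ is exposed, use Lemmas 2(c) and 4(a). Otherwise the upper bound follows from Lemma 3 and (3).

For the matching lower bound, Lemma 4(a) suffices when $\theta_0>\pi-6\varepsilon$, since then $g(\theta_0)=O(\varepsilon)$. For smaller $\theta_0$, Lemma 1(d) gives $\mu'\le\mu$ with $b_{\mu'}(z_0)>0$. Let $E$ use the velocity $\mu'\nabla b_{\mu'}(z^\circ)$ in the fictitious frame until $t_1$, and then stop. This keeps $b_{\mu'}$ constant up to $t_1$. Lemmas 5 and 4(b) give $T\ge\theta_0+g(\theta_0)-O(\varepsilon)$.

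Now let $z_0\notin\mathcal N$. If $r_0\ge1+\delta$, the upper bound is Lemma 2(b). Otherwise $z_0\in\Delta$ or $y_0\le0$. In both cases $F(\tilde z)\le D(z_0)$, and Lemma 3 applies.

For the lower bound, consider the disc of radius $l$ about $z_0$. It can meet the front halves of the two turning circles only at points $q(\pi-O(l))$:

- If $y_0>0$, then $|r_0-1|>\delta$, and it misses both circles.
- If $y_0\le0$ and $x_0\le1$, it misses both front halves by (2).
- If $y_0\le0$ and $x_0>1$, any such point has $x>1-l$ and $0\le y\le l$.

Along each radius of the disc, $D$ therefore has at most five $\frac12$-Hölder pieces, with jumps $O(l)$. So standing still gives $T\ge D(z_0)-O(\varepsilon)$. This suffices when $D(z_0)\le10$.

If $D(z_0)>10$, let $E$ wait until time 8. Follow the segment from $z_0$ toward the pursuer's position at that time, stopping at that position or at a turning circle. Along it $D$ is 1-Lipschitz, and its limit at the end is at most 8. The range at time 8 is thus at least $D(z_0)-8$. By running directly away, $E$ obtains
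$$T\ge8+\frac{D(z_0)-8-l}{1-\mu}=\frac{D(z_0)}{1-\mu}-O(\eta).\qquad∎$$

## IV. Asymmetric Information HCG with an Arbitrary Pursuer

**Assumption 2.** The evader's top speed lies in a compact set $S$ with at least two elements. The pursuer knows $S$ and observes the evader's path, but is not told the top speed.

Write $\bar\mu=\max S$. No estimator is prescribed, and $E$ may change speed at will.

**Definition 5 (Regret and ratio).** The *minimax regret* and the *competitive ratio* at $z_0$ are
$$R=\inf_\sigma\sup_{\mu\in S}\big(J(\sigma,\mu)-V_\mu\big),\qquad c=\inf_\sigma\sup_{\mu\in S}\frac{J(\sigma,\mu)}{\max\{1,V_\mu\}}.$$
The subscripts "det" and "rand" indicate the class of strategies.

**Definition 6 (Dilemma region).** Let $\mathcal D$ be the set of $z_0\in\mathcal N$ at which $\min S$ is exposed and $\bar\mu$ is not. For $z_0\in\mathcal D$, let $\nu$ be the largest exposed speed in $S$, which exists by Lemma 1(d). Put
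$$\theta_*=\min\Big\{\theta_0,\ \frac{-b_\nu(z_0)}{\bar\mu-\nu}\Big\},\qquad G=g(\theta_0),\qquad G_*=g(\theta_*)\ge G .$$

Thus $\mathcal D$ is the part of the layer between the two extreme barriers. The angle $\theta_*$ is the amount of turn that remains when a fast evader must stop imitating speed $\nu$.

**Definition 7 (Lunge).** The *lunge* uses pure pursuit until $t_a=\theta_0-\theta_*+\varepsilon$. It continues pure pursuit if $E$ has been on the positive $y$-axis by then, or if $\bar\mu$ is exposed at $z(t_a)$. Otherwise it swerves from $z(t_a)$.

The main theorem says that on $\mathcal D$ the whole game reduces to the following table of capture times.

| | $\mu=\nu$ | $\mu=\bar\mu$ |
|---|---|---|
| Lunge | $\theta_0$ | $\theta_0+G_*$ |
| Swerve | $\theta_0+G$ | $\theta_0+G$ |

**Theorem 2.** *Under Assumptions 1 and 2, the following hold.*

*(a) If $z_0\notin\mathcal D$, one deterministic strategy has $J(\sigma,\mu)\le V_\mu+O(\varepsilon)$ for all $\mu\in S$.*

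*(b) If $z_0\in\mathcal D$, the swerve has $J\le\theta_0+G+O(\varepsilon)$ for all $\mu\in S$. The lunge has $J\le\theta_0+O(\varepsilon)$ for $\mu\le\nu$, and $J\le\theta_0+G_*+O(\varepsilon)$ for all $\mu\in S$.*

*(c) If $z_0\in\mathcal D$, then for every randomized strategy $\sigma$ there is $p\in[0,1]$ such that*
$$J(\sigma,\nu)\ge\theta_0+(1-p)G-O(\varepsilon),$$
$$J(\sigma,\bar\mu)\ge\theta_0+(1-p)G+pG_*-O(\varepsilon).$$
*If $\sigma$ is deterministic, we can take $p\in\{0,1\}$.*

*Proof.* (a) Outside $\mathcal N$, the strategy in the proof of Theorem 1 does not depend on $\mu$. On $\mathcal N\setminus\mathcal D$, either all speeds in $S$ are exposed or none is. Use pure pursuit in the first case and the swerve in the second.

(b) The bound for the swerve is Lemma 3. Consider the lunge. If $E$ reaches the positive axis by time $t_a$, it first does so with $y=O(\varepsilon)$. Lemma 2(a) then gives $T\le\theta_0+O(\varepsilon)$.

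Otherwise, unless capture has occurred, $u=1$ up to $t_a$, and
$$|r(t_a)-1|\le2\delta,\qquad \theta(t_a)=\theta_*-\varepsilon+O(\eta).$$
If $\bar\mu$ is now exposed, Lemma 2(c) gives $T\le\theta_0+O(\varepsilon)$. If it is not, use Lemma 3 and the fact that $F\circ q$ is Lipschitz around the whole circle:
$$T\le t_a+\theta_*+G_*+O(\varepsilon)=\theta_0+G_*+O(\varepsilon).$$

An evader of speed at most $\nu$ cannot cause this last case. As in Lemma 2(c), $\nu$ is still exposed at $t_a$, and
$$b_\nu(z(t_a))\le b_\nu(z_0)\le-(\bar\mu-\nu)\theta_* .$$
At $z(t_a)$ we also have $\partial_\mu b_\mu=\tau_\mu\le\theta_*$ for every $\mu$. Hence $b_\mu\le0$ on $[\nu,\bar\mu]$, and $\bar\mu$ is exposed by Lemma 1(d).

(c) If $\theta_0>\pi-6\varepsilon$, take $p=0$ and use Lemma 4(a). Otherwise put $t_s=\max\{0,\theta_0-\theta_*-\varepsilon\}$. We construct two paths that agree up to $t_s$, giving velocities in the fictitious frame.

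The *slow path* uses $\nu\nabla b_\nu(z^\circ)$ until $t_s$ and then stops. If $t_s>0$, the *fast path* follows it until $t_s$, uses $\bar\mu\nabla b_{\bar\mu}(z^\circ)$ until $y^\circ=0$, and then stops. As in the example of [1], the switch occurs near the fast barrier.

In this case, on $[0,t_s]$ we have $b_\nu=-(\bar\mu-\nu)\theta_*$ and $\tau_\mu\ge\theta_*+\varepsilon-O(\eta)>\theta_*$. Therefore
$$b_{\bar\mu}=b_\nu+\int_\nu^{\bar\mu}\tau_\mu\,d\mu>0 .$$
After $t_s$, the value of $b_{\bar\mu}$ stays constant until $E$ stops. If $t_s=0$, let the fast path be the one used for an unexposed speed in Theorem 1. In both cases, Lemma 5 shows that the fast path survives beyond time $\pi$.

Let $p$ be the probability that $\sigma$ captures the slow path before time $\pi$. Outside this event, Lemma 4(b) gives $T\ge\theta_0+G-O(\varepsilon)$ for both paths.

On this event, the slow path has $T\ge\theta_0-O(\varepsilon)$, and the control used against it has $t_d\ge\theta_0-O(\varepsilon)$. The control used against the fast path agrees with that control until $t_s$, so its own $t_d$ is at least $\theta_0-\theta_*-O(\varepsilon)$. Lemma 4(b) gives $T\ge\theta_0+G_*-O(\varepsilon)$ for the fast path. Taking expectations proves (c). ∎

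**Remark 1.** Neither the lunge nor the swerve measures the evader's speed. The fast path raises its observed top speed only once, so further revelations cannot increase $R$ by more than $O(\varepsilon)$.

To state the worst-case constants, put
$$A(\theta)=\frac{g(\theta)}{\theta},\qquad B(\theta)=\frac{2\pi-g(\theta)}{\theta+g(\theta)}.$$

**Theorem 3.** *Under Assumptions 1 and 2, the following hold up to an additive error $O(l^{1/4})$, uniformly in $S$. On $\mathcal D$,*
$$R_{\rm det}=\min\{G,\,G_*-G\},\qquad R_{\rm rand}=\frac{G(G_*-G)}{G_*}.$$
*Over all initial positions,*
$$\sup R_{\rm det}=\pi,\qquad \sup c_{\rm det}=1+\max_{[1,\pi]}\min\{A,B\}\approx1.92,$$
$$\sup R_{\rm rand}=\frac\pi2,\qquad \sup c_{\rm rand}=1+\max_{[1,\pi]}\frac{AB}{A+B}\approx1.47 .$$

*Proof.* We omit terms $O(\varepsilon)$. Outside $\mathcal D$, Theorem 2(a) gives $R\le0$ and $c\le1$. On $\mathcal D$, Theorems 1 and 2 give
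$$R=\min_p\max\{(1-p)G,\ p(G_*-G)\},$$
where $p$ ranges over $\{0,1\}$ or $[0,1]$. The upper bound is attained by lunging with probability $p$. This gives the two formulas, the second at $p=G/G_*$. Since $G_*\le2\pi$, they are at most $\pi$ and $\pi/2$.

For each $\theta_0\in[1,\pi)$, there is a point of $\mathcal N$ with that angle and $b_{\min S}=0$. Indeed, $b_\mu=\mu\theta_0-l\in[-\eta,\pi\eta]$ at $r=1$, while $\partial_rb_\mu=-1+O(\eta^2)$. At this point $\min S$ is exposed and every larger speed has $b_\mu>0$. The point thus lies in $\mathcal D$, with $\theta_*=0$ and $G_*=2\pi$. Choosing $g(\theta_0)=\pi$ attains both bounds.

For $z_0\in\mathcal D$ with $\theta_0\ge1$, the same argument gives
$$c=1+\min_p\max\Big\{\frac{(1-p)G}{\theta_0},\ \frac{p(G_*-G)}{\theta_0+G}\Big\}.$$
This is largest when $G_*=2\pi$, which yields the stated maxima. For $\theta_0<1$, the lunge has ratio at most $2\pi/g(1)<1.2$, which is below both maxima. ∎

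We now return to the pursuer of [1], with $S=\{\mu_2,\mu_1\}$ and $\mu_2<\mu_1$.

**Definition 8 (Trusting strategy).** A deterministic strategy is *trusting* if it has two properties. First, $J(\sigma,\mu_2)\le V_{\mu_2}(z_0)+\varepsilon$. Second, if $E$ first exceeds speed $\mu_2$ at a time $t$ before capture, then $T\le t+V_{\mu_1}(z(t))+\varepsilon$.

A pursuer that plays optimally for $\mu_2$ until it sees a higher speed, and optimally for $\mu_1$ afterwards, is trusting.

**Theorem 4.** *Under Assumption 1, every trusting strategy satisfies*
$$J(\sigma,\mu_1)\le V_{\mu_1}(z_0)+2\pi+O(\varepsilon).$$
*On $\mathcal D$ it also satisfies $J(\sigma,\mu_1)\le(3+O(\varepsilon))V_{\mu_1}(z_0)$. Both bounds are sharp for every pair $\mu_2<\mu_1$: at some $z_0\in\mathcal D$ we have $V_{\mu_1}=\pi+O(\varepsilon)$, while every trusting strategy has $J(\sigma,\mu_1)\ge3\pi-O(\varepsilon)$.*

*Proof.* Put $U_i=(1-\mu_i)V_{\mu_i}$. By Theorem 1, at every position,
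$$U_2-O(\varepsilon)\le U_1\le U_2+2\pi+O(\varepsilon).$$
If $E$ does not exceed $\mu_2$ before capture, the first bound is immediate. Suppose it first does so at time $t$. It could instead have continued at speed at most $\mu_2$, so $t+V_{\mu_2}(z(t))\le V_{\mu_2}(z_0)+\varepsilon$. Hence
$$\begin{aligned}(1-\mu_1)T&\le(1-\mu_2)t+U_2(z(t))+2\pi+O(\varepsilon)\\&\le U_2(z_0)+2\pi+O(\varepsilon)\\&\le U_1(z_0)+2\pi+O(\varepsilon).\end{aligned}$$
This proves the first bound. The second follows because on $\mathcal D$ we have $V_{\mu_1}=F(q(\theta_0))+O(\varepsilon)\ge\pi-O(\varepsilon)$.

For sharpness, take the point with $b_{\mu_2}=0$ and $\theta_0=\pi-K\varepsilon$, where $K$ is a large absolute constant. There $V_{\mu_1}=\pi+O(\varepsilon)$ and $G_*=2\pi$. Since $g'(\pi)=-8/3$, we have $G\ge K\varepsilon$. For large $K$, the case $p=0$ of Theorem 2(c) contradicts the first property in Definition 8. So $p=1$, and $J(\sigma,\mu_1)\ge3\pi-O(\varepsilon)$. ∎

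The last result drops Assumption 1.

**Proposition 1.** *Let $l\in(0,1)$ and $S=[0,\bar\mu]$ with $\bar\mu>0$, and take the regret over speeds with finite $V_\mu$. At some initial position, $R_{\rm det}\ge\Lambda/2$ and $R_{\rm rand}\ge\Lambda/4$, where*
$$\Lambda\ge2\pi-\arccos(1-l-l^2)>\pi .$$

*Proof.* For $\theta\in[0,\pi]$, let $z_\theta$ be the point with $r=1-l$ and angle $\theta$. The closed disc $K_\theta$ of radius $l$ about it lies in $\Delta\cup\{q(\theta)\}$. The function $L(\theta)=\min_{K_\theta}F$ is continuous, and $L(\pi)=\pi$.

Put $\Lambda=L(0)$. Its lower bound follows from $F\ge\psi$ and from $\rho\le1+2l$ on $K_0$. Choose $\theta\in(0,\pi)$ with $L(\theta)=\theta+\Lambda/2$, and start at $z_\theta$. Then $V_0=\theta$. Driving to an interior point of $K_\theta$ shows that $\limsup_{\mu\downarrow0}V_\mu\le L(\theta)$.

Let $p$ be the probability that a motionless evader is captured before time $L(\theta)$. Such a capture must occur with $P$ at $q(\theta)$. It also requires $u=1$ almost everywhere on $[0,\theta]$. To see this, suppose the initial interval with $u=1$ ends at $t<\theta$. By (1), the relative position of $q(\theta)$ enters $\Delta$ immediately after $t$. That point is then reached no earlier than
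$$t+F(q(\theta-t))=\theta+g(\theta-t)\ge F(q(\theta))\ge L(\theta).$$

Now fix $\mu>0$ and a small $\xi>0$. Let $E$ wait until $\theta-\xi$, move toward $C$ at speed $\mu$ for time $\xi$, and stop. It is not captured while waiting, and afterwards its capture disc lies in $\Delta$. Thus $T\ge L(\theta)-o(1)$ for every control, as $\xi\to0$.

On the event of probability $p$, the relative position at time $\theta-\xi$ is $z_\xi$, and the turning disc is still $\Delta$. On that event, $T\ge\theta+\Lambda-o(1)$. Consequently
$$J(\sigma,0)\ge\theta+(1-p)\Lambda/2,\qquad J(\sigma,\mu)\ge L(\theta)+p\Lambda/2 .$$
Letting $\mu\downarrow0$ shows that the regret is at least $\max\{p,1-p\}\Lambda/2$. ∎

At $l=0.5$, this gives $R_{\rm det}\ge2.48$.

## V. Conclusion and Future Directions

For small capture radius, and up to $O(l^{1/4})$, the deception found in [1] can cost a trusting pursuer one full turning circle and no more. A better deterministic pursuer can halve this worst-case loss, and randomization can halve it again. No strategy does better, whether the evader has two possible speeds or a continuum. The exact minimax regret at a fixed capture radius remains open.
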